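# The Price of a Full Broadcast: Minimax Rates for Federated Parameter Dropout with Fixed Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with differential parameter dropout (FedDD), each client exchanges only a masked part of its model, and every $h$ rounds a full broadcast overwrites the rest. We study how fast schemes with this communication pattern can converge in high dimension. We assume fixed, balanced masks with dropout rate $D$, one gradient per round, and clients that keep no state across broadcasts. For quadratic losses with condition number $\kappa$ and a common minimizer, the answer is governed by
$$\Lambda=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}-\frac{\operatorname{artanh}\sqrt D}{h}.$$
If $\Lambda>0$, schemes that retain FedDD's masked averaging and combine the aggregates linearly have minimax error between $e^{-\Lambda T}$ and $2e^{-\Lambda T}$ after $T$ rounds, for $T$ a multiple of $h$. An arbitrary deterministic server can improve the exponent by a factor of at most 3. If $\Lambda\le0$, no deterministic server can guarantee any progress. We also find the exact threshold for smooth strongly convex losses with a common minimizer. Finally, we show that FedDD's own importance index can hold the masks fixed for any given number of rounds, with arbitrarily small heterogeneity at the optimum.

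**Index Terms:** Federated learning, parameter dropout, broadcast period, lower bounds.

## 1 Introduction

Federated learning can save communication by contacting fewer clients or by exchanging fewer parameters with each of them. FedDD, proposed by Feng *et al.* [1], takes the second route. A client trains its whole model, uploads some channels, and downloads the averages of those same channels. Its other channels evolve privately until the server broadcasts the full model, which happens every $h$ rounds.

In [1], the broadcast improves accuracy at a cost in bandwidth, and a short period is recommended late in training. However, a broadcast also erases what a client has computed on its dropped channels. That computation reaches the server only through its effect on later gradients of the kept channels, which can take many rounds to appear.

This raises two questions: 1) How much does a full broadcast cost in convergence speed? 2) Can a better aggregator, server optimizer or learning-rate schedule remove the cost?

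We answer both for fixed, balanced masks and clients that keep no state across broadcasts. The lower bounds concern deterministic servers in sufficiently high dimension. Our contributions are as follows.

- **The exact price.** On quadratics with a common minimizer, we find the minimax error of averaging protocols, defined in Section 3, within a factor 2. Relative to the optimal rate without dropout, each broadcast multiplies the error by $\sqrt{(1+\sqrt D)/(1-\sqrt D)}$ (Theorems 1 and 2).
- **A threshold for every server.** On the same class, arbitrary servers gain at most a factor 3 in the exponent. They can guarantee progress if and only if $\Lambda>0$, which for small $D$ and large $\kappa$ means roughly $h>\sqrt{\kappa D}/2$. We also determine the threshold for smooth strongly convex losses with a common minimizer (Theorems 2 and 3).
- **Consequences for FedDD.** With learning rate $1/L$, FedDD needs roughly $h>\kappa D/4$ on these quadratics. This requirement can therefore be reduced to its square root and no further. Over any finite horizon, the lower bounds for FedDD persist when its importance index chooses the masks, if every channel has two uploaders and arbitrarily small heterogeneity at the optimum is allowed (Proposition 1 and Theorem 4).

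Section 2 gives the preliminaries, and Section 3 defines the protocols. Section 4 designs an optimal averaging protocol, and Section 5 states the lower bounds. Section 6 compares them with FedDD. Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminaries and Motivation

There are $N$ equally weighted clients, and the goal is to minimize $F=\frac1N\sum_nF_n$. A model $W\in\mathbb R^K\otimes\mathbb R^m$ has $K$ channels of width $m$. The mask $M_n$ is the orthogonal projection onto the channels that client $n$ keeps.

**Assumption 1** (fixed, balanced masks). The masks do not change over time. For some $0<D<1$, each client drops $DK$ channels, and each channel is dropped by $DN$ clients.

**Assumption 2** (quadratics with a common minimizer). $F_n(W)=\frac12\langle W-W^*,H_n(W-W^*)\rangle$, where $\mu I\preceq H_n\preceq LI$ and $0<\mu<L$.

FedDD's allocation module returns the uniform rate $D$ when its parameters satisfy $D_{\max}=1-A_{\rm server}=D$. Its masked average of a tuple $\mathbf W=(W_n)_n$ is
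$$B\mathbf W=\Big(\sum_nM_n\Big)^{-1}\sum_nM_nW_n .$$
One round of FedDD is
$$\hat W_n=W_n-\eta\nabla F_n(W_n),\qquad W_n\leftarrow M_nB\hat{\mathbf W}+(I-M_n)\hat W_n. \tag{1}$$
After every $h$th round, all clients are reset to the aggregate $B\hat{\mathbf W}$. The algorithm in [1] begins with one dropout-free round. We treat its result as the initial model $W^0$ and count rounds from there.

Under Assumption 2 the clients agree on the solution, so any failure is due to the communication pattern.

## 3 Overview of the Protocol Framework

Table 1 lists the main notation.

**Table 1. Main notation.**

| Notation | Meaning |
|---|---|
| $\kappa$ | $L/\mu$ |
| $\omega$ | $\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, so that $\cosh\omega=\frac{L+\mu}{L-\mu}$ |
| $\beta$ | $\operatorname{artanh}\sqrt D$, so that $\cosh\beta=(1-D)^{-1/2}$ |
| $\tau$, $\Lambda$ | $\tau=h\omega$ and $\Lambda=\omega-\beta/h$ |
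| $T=ph$ | Number of rounds, forming $p$ periods |
| $C_j$ | Chebyshev polynomial, $C_j(\cosh z)=\cosh jz$ |
| $\mathcal H(E)$ | $\frac{L+\mu}2I-\frac{L-\mu}2E$ |

The map $\mathcal H$ sends symmetric contractions to the Hessians allowed by Assumption 2, and $\mathcal H(\cosh\omega)=0$.

A **protocol** consists of the following steps. Every choice of the server is an arbitrary deterministic function of $\mu$, $L$, the masks, $W^0$ and all past uploads.

**Step 1. Full broadcast.** At the start of each period of $h$ rounds, the server sends client $n$ a vector $V_n$. The client retains nothing from earlier periods.

**Step 2. Sparse download and local update.** In round $t$, the server sends a masked vector $M_nY_n^t$ and scalars $\alpha_n^{t,s}$. The client forms
$$W_n^t=V_n+M_nY_n^t+\sum_s\alpha_n^{t,s}g_n^s, \tag{2}$$
where $s$ ranges over the earlier rounds of the current period.

**Step 3. Upload.** The client computes $g_n^t=\nabla F_n(W_n^t)$, and uploads $M_ng_n^t$ and its loss $F_n(W_n^t)$.

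**Step 4. Output.** After round $T$, the server outputs a model $\widetilde W$.

The server knows $M_nW_n^t$, so uploading masked gradients is equivalent to uploading masked updated models. The definition allows any aggregator, unlimited server memory, and local momentum within a period.

An **averaging protocol** retains FedDD's aggregation. With $G^s=B(g_n^s)_n$, it uses
$$W_n^t=V+\sum_s\alpha^{t,s}\big(M_nG^s+(I-M_n)g_n^s\big). \tag{3}$$
The common broadcast $V$ and the output must lie in $W^0$ plus the span of all past $G^s$. This class contains FedDD with any learning rates, with or without server momentum.

For each width $m$, consider the smallest worst-case error $\|\widetilde W-W^*\|$ that a protocol can achieve over instances with $\|W^0-W^*\|\le1$. Let $\mathcal R(T)$ be its supremum over $m$. Define $\mathcal R_{\rm avg}(T)$ likewise for averaging protocols. Outputting $W^0$ shows that $\mathcal R\le\mathcal R_{\rm avg}\le1$.

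## 4 Design Optimization for Averaging Protocols

Two changes to FedDD suffice, and neither adds communication or requires knowing $D$.

**Algorithm 1.** Set $V_0=W^0$. For $j=0,\dots,p-1$:

1. Broadcast $V_j$. Run $h$ rounds of (1) with learning rates $\eta_s=1/\mathcal H\big(\cos\frac{(2s-1)\pi}{2h}\big)$ for $s=1,\dots,h$. Let $U_j$ be the last aggregate.
2. If $j=0$, set $V_1=U_0$. Otherwise set
$$V_{j+1}=U_j+\frac{\cosh((j-1)\tau)}{\cosh((j+1)\tau)}\,(U_j-V_{j-1}).$$

Output $V_p$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\|V_p-W^*\|\le\frac{e^{p\beta}}{\cosh p\tau}\,\|W^0-W^*\|\le2e^{-\Lambda T}\|W^0-W^*\|.$$

***Proof.*** Give tuples the norm $\|\mathbf W\|^2=\frac1N\sum_n\|W_n\|^2$. The map $\iota W=(W,\dots,W)$ is then an isometry, and $B\iota=I$. Jensen's inequality on each channel gives $\|B\|\le(1-D)^{-1/2}=\cosh\beta$.

Let $\mathcal S$ be the subspace of tuples in which the keepers of each channel agree on that channel. The download in (1) is the orthogonal projection onto $\mathcal S$. A period is therefore gradient descent from $\iota V_j$ on
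$$\mathcal F(\mathbf W)=\frac1N\sum_nF_n(W_n),\qquad \mathbf W\in\mathcal S. \tag{4}$$
The Hessian of $\mathcal F$ is $\mathcal H(\hat E)$ for a symmetric contraction $\hat E$ on $\mathcal S$.

The polynomial $\prod_s(1-\eta_s\mathcal H(z))$ has the roots of $C_h$ and equals 1 at $z=\cosh\omega$. It therefore equals $C_h(z)/\cosh\tau$. With $R=C_h(\hat E)$ and $\Gamma=BR\iota$, we get
$$U_j-W^*=\Gamma(V_j-W^*)/\cosh\tau .$$
The Chebyshev recurrence now gives $V_p-W^*=C_p(\Gamma)(W^0-W^*)/\cosh p\tau$. It remains to show that $\|C_p(\Gamma)\|\le e^{p\beta}$.

We may assume $R^2=I$. To arrange this, replace $R$ by
$$\begin{pmatrix}R&\sqrt{I-R^2}\\ \sqrt{I-R^2}&-R\end{pmatrix}$$
on $\mathcal S\oplus\mathcal S$, and extend $\iota$ and $B$ by zero. This leaves $\Gamma$ unchanged.

Decompose the space into the range of $\iota$ and its orthogonal complement. Then $\iota B=\begin{pmatrix}I&Y\\0&0\end{pmatrix}$ with $\|Y\|\le\sinh\beta$. The involution
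$$O=2\iota B-I=\begin{pmatrix}I&Y\\Y^\top&-I\end{pmatrix}+\begin{pmatrix}0&Y\\-Y^\top&0\end{pmatrix}$$
has norm at most $\cosh\beta+\sinh\beta=e^\beta$. The same bound holds for $\Omega=OR$ and $\Omega^{-1}=RO$.

Since $O\iota=\iota$, we have $\frac12(\Omega+\Omega^{-1})\iota=\frac12(O+I)R\iota=\iota\Gamma$. Hence $\iota C_p(\Gamma)=\frac12(\Omega^p+\Omega^{-p})\iota$, which has norm at most $e^{p\beta}$. ∎

## 5 Convergence Analysis: Lower Bounds

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $T$ be a multiple of $h$.*

*(a) If $\Lambda\le0$, then $\mathcal R(T)=\mathcal R_{\rm avg}(T)=1$.*

*(b) If $\Lambda>0$, then $e^{-\Lambda T}\le\mathcal R_{\rm avg}(T)\le2e^{-\Lambda T}$.*

*(c) If $\Lambda>0$, then $e^{-\min(h,3)\Lambda T}\le\mathcal R(T)\le2e^{-\Lambda T}$.*

The proof is in Appendix A. The theorem holds for every balanced family of masks and does not depend on the number of clients.

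Since $e^{-\Lambda T}=e^{-\omega T}e^{p\beta}$, each round gains $\omega$ in log-accuracy and each broadcast loses $\beta$. As $D\to0$, we recover the classical exponent $\omega$ for quadratics [2], [3]. Above the threshold, the optimal number of rounds for accuracy $\varepsilon\to0$ is $\Theta(\Lambda^{-1}\ln(1/\varepsilon))$, with absolute constants. For $h=1$, the exponent is exact for all protocols.

The threshold can also be found without the quadratic assumption. Define
$$A_0=0,\qquad \sqrt{A_{j+1}}=\frac{\sqrt{1+A_j}+\sqrt{1+A_j/\kappa}}{1-1/\kappa},\qquad \rho_h=\frac1{\sqrt{(1-D)(1+A_h/\kappa)}} .$$

**Theorem 3.** *Suppose Assumption 1 holds, and let the losses range over all $\mu$-strongly convex, $L$-smooth functions with a common minimizer. If $\rho_h\ge1$, then $\mathcal R(T)=1$ for every $T=ph$. If $\rho_h<1$, then $\mathcal R_{\rm avg}(ph)\le\rho_h^p$. The second case holds whenever $h>2\beta/\omega$.*

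Some restriction on the masks is necessary. A server that rotates them freely can assemble a client's full gradient in $\lceil1/(1-D)\rceil$ rounds.

FedDD leaves the choice of masks to the clients. For homogeneous models, a client keeps the channels on which the entrywise index $\Delta W\,(W+\Delta W)/W$ has the largest norm, where $\Delta W$ is its local update. This rule need not move the masks at all.

Call a scheme *scheduled* if it runs (1) with predetermined positive learning rates, and its broadcasts and output are predetermined affine combinations of $W^0$ and past aggregates. FedDD and Algorithm 1 are both scheduled.

**Theorem 4.** *Fix a scheduled scheme, a horizon $T$ and $\zeta>0$. Take an instance satisfying Assumptions 1 and 2 in which every channel has at least two keepers. Then there are an initial model and a quadratic instance, with the same $\mu,L$ and one more coordinate per channel, such that:*

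1. *$\|\nabla F_n(W^*)\|\le\zeta$ for all $n$, where $W^*$ minimizes $F$;*
2. *the importance index selects exactly the given masks in rounds $1,\dots,T$;*
3. *the initial model, the aggregates and the output have the same errors as in the original fixed-mask run.*

Thus the lower bounds in Theorem 2(a) and (b) apply to scheduled schemes that use FedDD's selection module. Theorems 3 and 4 are proved in Appendix B.

## 6 Performance Evaluation

This section compares worst-case guarantees. We ran no experiments.

### 6.1 Comparison with FedDD

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $m\ge2$. Let $0<\eta\le1/L$, $a=(1-\eta\mu)^h$ and $b=(1-\eta L)^h$. The worst-case relative error of FedDD after $p$ periods is exactly*
$$\Big(\frac{a+b}2+\frac{a-b}{2\sqrt{1-D}}\Big)^p .$$

The proof is in Appendix B. For $\eta=1/L$, the factor per period is $(1-1/\kappa)^h\cosh^2(\beta/2)$. Table 2 compares the resulting thresholds. Its last column uses $h=5$ and $D=0.4$, the default period and mean dropout rate in the simulations of [1].

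**Table 2. Worst-case convergence under Assumptions 1 and 2.**

| Scheme | Converges if and only if $h$ exceeds | Small $D$, large $\kappa$ | Largest integer $\kappa$ allowed |
|---|---|---|---|
| FedDD, $\eta=1/L$ | $2\ln\cosh(\beta/2)\big/\ln\frac{\kappa}{\kappa-1}$ | $\kappa D/4$ | 37 |
| Best protocol | $\beta/\omega$ | $\sqrt{\kappa D}/2$ | 180 |

These numbers assume one gradient step per round, as in the algorithm and analysis of [1]. The experiments in [1] use local epochs, so the numbers do not describe them.

### 6.2 Comparison with Client Selection

Selecting $(1-D)N$ clients and exchanging their full models uses the same upload budget. Under Assumption 2, their average loss has minimizer $W^*$ and condition number at most $\kappa$. Chebyshev iteration on that loss attains the exponent $\omega$. On this class, client selection therefore has no threshold, and its exponent exceeds that of the best averaging protocol by $\min(\omega,\beta/h)$. The class excludes conflicting client optima, which are a main motivation for dropout in [1].

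### 6.3 Comparison with the Published Bound

Theorem 2 of [1] bounds the limiting average of $\|\nabla F\|^2$ by $O(\eta\epsilon\sigma^2)$. Here $\sigma^2$ bounds the gradient dissimilarity and $\epsilon$ bounds the relative squared masking error. Our hard instances can have unbounded dissimilarity, so they fall outside its assumptions. However, that bound also fails under its own assumptions.

Take $N=K=3$, $m=h=1$, $D=1/3$ and $F_n(W)=\frac12\|W-\mathbf 1+u_n\|^2$, where the $u_n$ are the cyclic shifts of $(2,-2,1)$. Start so that the dropout-free round ends at $W=\mathbf 1$. There, an entry $u$ has index $\eta|u|\,|1-\eta u|$. For $\eta<1/3$, each client keeps its entries $\pm2$, and these cancel in the average.

FedDD therefore stays at $\mathbf 1$, where $\|\nabla F\|^2=1/3$. The assumptions of [1] hold with $L=1$, $\sigma^2=26/3$ and $\epsilon=\eta^2/(3-\eta)^2$, so the claimed limit is $O(\eta^3)$. The proof in [1] discards the first-order terms of the masking error, which need not have mean zero.

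## 7 Related Work

### 7.1 Masked Aggregation

Zhou *et al.* [6] bounded the error of sub-model training through a minimum coverage index. Shulgin and Richtárik [7] identified a residual error of subnetwork training on quadratics. Deng *et al.* [8] analyzed random and rolling masks. Dabaja and El-Azouzi [9] used fixed, nearly balanced masks and proved convergence under a gradient alignment assumption. These works analyze particular algorithms in which dropped parameters are not trained. We are not aware of an earlier lower bound in terms of the broadcast period.

### 7.2 Limits of Compression

Beznosikov *et al.* [10] showed that Top-1 gradient descent can diverge on three quadratics with a common minimizer. This is the closest negative result, and Section 6.3 borrows its cyclic pattern. It concerns one algorithm with a full download in every round, whereas Theorem 2 covers every deterministic server and every period.

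He *et al.* [11] proved lower bounds for unbiased compression, which slows convergence without preventing it. Berg Thomsen *et al.* [12] gave tight analyses of error feedback, which relies on persistent client state that our model excludes.

### 7.3 Polynomial Methods and Oracle Complexity

The resisting oracle and the chain with a geometrically decaying minimizer are classical [2], [3]. So is the fact that the Chebyshev bound is attained in the worst case [13], of which Lemma 1 is an explicit form.

For Chebyshev iteration and lower bounds on ellipses, see Manteuffel [14] and Azizian *et al.* [15]. The bound on $C_p(\Gamma)$ is related to Beckermann's bound on Faber polynomials [16]. Our proof of it uses Halmos's dilation and a product of two reflections, as in Szegedy [17]. Theorem 3 rests on the exact oracle complexity found by Taylor and Drori [4], [5].

The new ingredient here is a tilted cycle that hides the undiscovered part of the minimizer from the uploads for a whole period.

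## 8 Conclusion

With fixed, balanced masks and quadratics that share a minimizer, each full broadcast costs the best averaging protocol $\operatorname{artanh}\sqrt D$ in log-accuracy. When a period is too short to recover this loss, no deterministic server can guarantee progress. Avoiding the obstruction requires leaving the model, for example by rotating the masks or keeping client state across broadcasts.

Two questions remain open. For arbitrary protocols with $h\ge2$, we locate the optimal exponent only between $\Lambda$ and $\min(h,3)\Lambda$. For non-quadratic losses, we determine the threshold but not the optimal rate above it.

## Appendix A: Proof of Theorem 2

Take $W^0=0$. For a given $r$, put $\mathcal U=\mathbb R^K\otimes\mathbb R^r$ and $w=K^{-1/2}\mathbf 1\otimes e_0$. Then $\|w\|=1$ and $\|M_nw\|=\sqrt{1-D}$. The hard instances live on $\mathcal U\otimes\mathbb R^J$, with the masks acting on the factor $\mathbb R^K$. They combine a cycle in $\mathbb R^r$ with a chain in $\mathbb R^J$.

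**The cycle.** Let $r=2h$, let $Z$ be the cyclic shift on $\mathbb R^{2h}$, and set
$$E_0=\tfrac12(Z+Z^{-1}),\qquad c_0=(e^{-\omega i})_{0\le i<2h},\qquad k_0=Z^hc_0 .$$
Let $X=\operatorname{diag}(X_i)$ have integer differences $X_i-X_{i'}$, and let $\lambda\ge0$. Put $E_\lambda=e^{\lambda X}E_0e^{-\lambda X}$. Let $c$ and $k$ be the unit vectors along $e^{\lambda X}c_0$ and $e^{-\lambda X}k_0$.

Call $(X,\lambda)$ *admissible* if $\langle k,c\rangle\ge\sqrt{1-D}$ and $|X_{i+1}-X_i|\le1$ for all $i$ modulo $2h$.

**The chain.** For $\lambda>0$, let $S e_j=e_{j+1}$ be the cyclic shift on $\mathbb R^J$. Let $x$ be the unit vector along $(e^{-\lambda j})_{0\le j<J}$, and let $\mathcal N_t=\operatorname{span}\{e_j:-t\le j<t\}$, with indices modulo $J$. For $\lambda=0$, take $J=1$, $S=x=1$, and $\mathcal N_t=\{0\}$ for all $t$.

In both cases,
$$S^{\pm1}\mathcal N_t\subseteq\mathcal N_{t+1},\qquad S^{\pm1}x\equiv e^{\pm\lambda}x\pmod{\mathcal N_1}. \tag{5}$$
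For $\lambda>0$, summing geometric series gives
$$\operatorname{dist}(x,\mathcal N_t)\to e^{-\lambda t}\quad\text{as }J\to\infty. \tag{6}$$

Write $\mathcal V_t=\mathcal U\otimes\mathcal N_t$. Call a family of losses *confining* if the following holds for every $t$ and all scalars in (2). Whenever the vectors sent for each round $t'\le t$ lie in $\mathcal V_{t'-1}$, the masked gradients of round $t$ lie in $\mathcal V_t$. A broadcast counts as sent for the first round of its period.

We use five lemmas.

**Lemma 1.** *If $q$ is a polynomial of degree at most $h$, then $\langle k,q(E_\lambda)c\rangle=q(\cosh\omega)\langle k,c\rangle$.*

**Lemma 2.** *There is an admissible pair in each of the following cases:*

- *(i) $\Lambda\le0$, with $\lambda=0$;*
- *(ii) $\Lambda>0$, with $\lambda=h\Lambda$ and all $X_i\in\{0,1\}$;*
- *(iii) $h\ge2$ and $0<3\Lambda\le\omega$, with $\lambda=3\Lambda$.*

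**Lemma 3.** *Let $k,c\in\mathbb R^r$ be any unit vectors with $\langle k,c\rangle\ge\sqrt{1-D}$, and put $\nu=\sqrt{1-D}/\langle k,c\rangle$. There are isometries $\Phi_n:\mathbb R^r\to\mathcal U$ and vectors $w_n'$ such that*
$$w=\nu\Phi_nc+w_n',\qquad \Phi_n^\top w_n'=0,\qquad M_nw_n'=0,\qquad M_n\Phi_ny=\frac{\langle k,y\rangle}{\sqrt{1-D}}M_nw\ \text{ for all }y .$$
*Consequently, for every $r\times r$ matrix $E$ and every polynomial $q$,*
$$M_n\,q(\Phi_nE\Phi_n^\top)\,w=\frac{\langle k,q(E)c\rangle}{\langle k,c\rangle}M_nw. \tag{7}$$

For an admissible pair, define the **hard instance** by $W^*=w\otimes x$ and $H_n=\mathcal H(E_n)$, where
$$E_n=(\Phi_n\otimes I)\,\mathcal E\,(\Phi_n\otimes I)^\top,\qquad \mathcal E=\sum_{i,i'}(E_0)_{ii'}\,e_ie_{i'}^\top\otimes S^{X_i-X_{i'}} . \tag{8}$$
The matrix $\mathcal E$ is the conjugate of $E_0\otimes I$ by the orthogonal matrix $\sum_ie_ie_i^\top\otimes S^{X_i-X_0}$. It is therefore a symmetric contraction, so Assumption 2 holds. For the same reason, $q(\mathcal E)$ is obtained from (8) by replacing $E_0$ with $q(E_0)$.

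**Lemma 4.** *The hard instance is confining.*

**Lemma 5.** *Suppose some $\mu$-strongly convex, $L$-smooth losses with common minimizer $w\otimes x$ are confining. Then, at a sufficiently large width, every protocol has error at least $\operatorname{dist}(x,\mathcal N_T)$ on some such losses with a common minimizer of norm 1. These losses are quadratic if the original ones are.*

***Proof of Lemma 1.*** The factors $e^{\pm\lambda X}$ cancel, so it suffices to treat $k_0$, $E_0$ and $c_0$. For $0\le j\le2h$, summing two geometric series gives
$$\langle c_0,Z^jc_0\rangle=\frac{1-e^{-2\tau}}{1-e^{-2\omega}}\big(e^{-\omega j}+e^{-\omega(2h-j)}\big).$$
This is proportional to $\cosh(\omega(h-j))$. Hence $\langle k_0,Z^{\pm t}c_0\rangle=\cosh(\omega t)\langle k_0,c_0\rangle$ for $0\le t\le h$. Since $C_t(E_0)=\frac12(Z^t+Z^{-t})$, the claim holds for $C_0,\dots,C_h$, and follows by linearity. ∎

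***Proof of Lemma 2.*** Suppose $X_i+X_{i+h}=\ell$ for all $i$. Put
$$\Sigma=\sum_{i<h}e^{-2\omega i}\cosh\big(\tau-\lambda(\ell-2X_i)\big).$$
Pairing the coordinates $i$ and $i+h$ gives
$$\|e^{\lambda X}c_0\|^2=2e^{\lambda\ell-\tau}\Sigma,\qquad \|e^{-\lambda X}k_0\|^2=2e^{-\lambda\ell-\tau}\Sigma,\qquad \langle k_0,c_0\rangle=2e^{-\tau}\sum_{i<h}e^{-2\omega i}.$$
Let $\pi_i\propto e^{-2\omega i}$ be a probability distribution on $\{0,\dots,h-1\}$. Then
$$\frac1{\langle k,c\rangle}=\phi(\lambda):=\sum_{i<h}\pi_i\cosh\big(\tau-\lambda(\ell-2X_i)\big),$$
and we need $\phi(\lambda)\le\cosh\beta$.

(i) Take $X=0$. Then $\phi=\cosh\tau\le\cosh\beta$.

(ii) Take $X_i=0$ for $i<h$ and $X_i=1$ otherwise. Then $\phi(h\Lambda)=\cosh(\tau-h\Lambda)=\cosh\beta$.

(iii) For $z\in\frac12\mathbb Z\cap[0,h-1]$, let $X_i$ be the distance from $i$ to $z$ on the circle of length $2h$. The differences are integers, and neighboring values differ by at most 1. Also $\ell=h$, and $X_i=|i-z|$ for $i<h$.

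We first bound $\phi(\omega)$. Put $m_\pm=\sum_i\pi_ie^{\pm2\omega i}$ and $z^*=\frac1{4\omega}\ln(m_+/m_-)$, which lies in $[0,h-1]$. Then
$$\phi(\omega)=\sum_i\pi_i\cosh(2\omega(i-z))=\sqrt{m_+m_-}\,\cosh(2\omega(z-z^*)).$$
Geometric summation gives $m_+m_-=h\tanh\omega\coth\tau$.

Choose $z$ with $|z-z^*|\le\frac14$. We have $\cosh^2(\omega/2)\le\cosh\omega$, and $h\sinh(\tau/h)\le2\sinh(\tau/2)$ because $h\ge2$. Therefore
$$\phi(\omega)^2\le h\sinh\omega\coth\tau\le2\sinh(\tau/2)\coth\tau=\frac{\cosh\tau}{\cosh(\tau/2)}\le\cosh^2(2\tau/3).$$
The last inequality holds factor by factor in $\cosh y=\prod_{j\ge1}\big(1+\frac{4y^2}{(2j-1)^2\pi^2}\big)$, because $\frac14+2\cdot\frac49\ge1$.

Now let $\theta=3\Lambda/\omega\in(0,1]$, $u=(1-\theta)\tau$ and $\xi_i=2\omega X_i$. Then
$$\phi(\omega)=\sum_i\pi_i\cosh\xi_i,\qquad \phi(3\Lambda)=\sum_i\pi_i\cosh(u+\theta\xi_i).$$
As a function of $\cosh\xi$ for $\xi>0$, the quantity $\cosh(u+\theta\xi)$ has derivative $\theta\sinh(u+\theta\xi)/\sinh\xi>0$. This derivative is nonincreasing, because
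$$\theta\coth(u+\theta\xi)\le\theta\coth(\theta\xi)\le\coth\xi .$$
The function is thus increasing and concave. Jensen's inequality gives
$$\phi(3\Lambda)\le\cosh(u+2\theta\tau/3)=\cosh(\tau-h\Lambda)=\cosh\beta.\qquad∎$$

***Proof of Lemma 3.*** Write $c=\langle k,c\rangle k+c'$. Then $\|\nu c'\|^2=\nu^2-(1-D)\le D$. We can therefore choose a scalar $\gamma$ with $\|\nu c'+\gamma k\|=\sqrt D=\|(I-M_n)w\|$.

Since $\dim\ker M_n\ge r$, some isometry $\mathbb R^r\to\ker M_n$ maps $\nu c'+\gamma k$ to $(I-M_n)w$. Let $\Phi_n$ agree with this isometry on $k^\perp$, and set $\Phi_nk=M_nw/\sqrt{1-D}$. Then $\Phi_n$ is an isometry, and the formula for $M_n\Phi_n$ holds.

Moreover, $\Phi_n^\top w=\sqrt{1-D}\,k+\nu c'=\nu c$. So $w_n'=w-\nu\Phi_nc$ satisfies $\Phi_n^\top w'_n=0$ and $M_nw'_n=0$. Finally,
$$q(\Phi_nE\Phi_n^\top)w=\nu\Phi_nq(E)c+q(0)w_n',$$
and applying $M_n$ gives (7). ∎

***Proof of Lemma 4.*** Put $\bar H_n=\mathcal H(\Phi_nE_\lambda\Phi_n^\top)$. By admissibility, only $S^{-1}$, $I$ and $S$ occur in (8). So (5) gives
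$$H_n\mathcal V_t\subseteq\mathcal V_{t+1},\qquad H_n(y\otimes x)\equiv(\bar H_ny)\otimes x\pmod{\mathcal V_1}\quad\text{for }y\in\mathcal U. \tag{9}$$
Lemma 1 and (7), applied with $q=\mathcal H^s$, give
$$M_n\bar H_n^sw=0\qquad\text{for }1\le s\le h. \tag{10}$$

Let round $t$ be the $s$th round of its period. We claim that $g_n^t\equiv y\otimes x\pmod{\mathcal V_t}$ for some $y\in\operatorname{span}\{\bar H_nw,\dots,\bar H_n^sw\}$.

By (2) and induction on $s$, we have $W_n^t-W^*\equiv y'\otimes x\pmod{\mathcal V_{t-1}}$ for some $y'\in\operatorname{span}\{w,\dots,\bar H_n^{s-1}w\}$. Applying $H_n$ and (9) proves the claim. By (10), $M_ny=0$, so $M_ng_n^t\in\mathcal V_t$. ∎

***Proof of Lemma 5.*** Let $J'=J+(2NT+1)\dim\mathcal U$. For an isometry $Q:\mathbb R^J\to\mathbb R^{J'}$ acting on the last tensor factor, define
$$F_n^Q(W)=F_n(Q^\top W)+\tfrac\mu2\|W-QQ^\top W\|^2 .$$
These losses belong to the same class and have minimizer $w\otimes Qx$.

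View vectors as matrices with $\dim\mathcal U$ rows, and choose $Q$ during the run. Once the server has sent its vectors for round $t$, choose the columns of $Q$ indexed by $\mathcal N_t$ but not by $\mathcal N_{t-1}$. Take them orthonormal, and orthogonal to all earlier columns and all rows sent so far. After the output, choose the remaining columns in the same way, also orthogonal to the rows of the output. The value of $J'$ leaves room for these choices.

If $v$ is sent for round $t$, then $Q^\top v\in\mathcal V_{t-1}$. Both $Q^\top v$ and $v-QQ^\top v$ are determined by the columns already chosen.

The masks commute with $Q$, so each client's run splits in two. The first part is a run on $F_n$ driven by the vectors $Q^\top v$. The second is a run on $\frac\mu2\|\cdot\|^2$ driven by the vectors $v-QQ^\top v$. The uploaded loss is the sum of the two losses. The uploaded gradient is $Q$ times the first masked gradient, plus the second.

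By confinement, the uploads of round $t$ depend only on the columns indexed by $\mathcal N_t$. The run is therefore consistent with the final $Q$. Since $Q^\top\widetilde W\in\mathcal V_T$,
$$\|\widetilde W-w\otimes Qx\|\ge\|Q^\top\widetilde W-w\otimes x\|\ge\operatorname{dist}(x,\mathcal N_T).\qquad∎$$

***Proof of Theorem 2.*** The upper bounds in (b) and (c) are Theorem 1.

(a) Apply Lemmas 2(i), 4 and 5. Here $\operatorname{dist}(x,\mathcal N_T)=1$.

(b) Use the hard instance from Lemma 2(ii). For a polynomial $q$, define
$$\Psi_q=\frac1{\langle k,c\rangle}\sum_{i,i'}\langle k,e_i\rangle\,q(E_0)_{ii'}\,\langle e_{i'},c\rangle\,S^{X_i-X_{i'}} .$$
The computation behind (7) gives
$$M_n\,q(E_n)(w\otimes y)=M_n(w\otimes\Psi_qy)\qquad\text{for all }y\in\mathbb R^J. \tag{11}$$
All $X_i$ lie in $\{0,1\}$, so $\Psi_q$ is a combination of $S^{-1}$, $I$ and $S$, whatever the degree of $q$. If $\deg q\le h$, then (5) and Lemma 1 give $\Psi_qx\equiv q(\cosh\omega)x\pmod{\mathcal N_1}$.

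Suppose a period starts from $V=w\otimes v$ with $v\in\mathcal N_j$. We claim that in its $s$th round,
$$W_n^t-W^*=P_s(E_n)(V-W^*)$$
for a polynomial $P_s$ of degree less than $s$ that does not depend on $n$. This holds for $s=1$.

Given the claim for $s$, we have $g_n^t=q(E_n)(V-W^*)$ with $q=\mathcal HP_s$. By (11), the aggregate is $G^t=w\otimes\Psi_q(v-x)$, and $M_nG^t=M_ng_n^t$. The corresponding term of (3) is therefore just $g_n^t$, and the induction continues.

Since $\deg q\le h$ and $q(\cosh\omega)=0$, we have $\Psi_qx\in\mathcal N_1$. Also $\Psi_qv\in\mathcal N_{j+1}$. So all $G^t$ of this period lie in $w\otimes\mathcal N_{j+1}$.

By induction on the periods, $\widetilde W\in w\otimes\mathcal N_p$. Letting $J\to\infty$ in (6) gives $\mathcal R_{\rm avg}(T)\ge e^{-h\Lambda p}=e^{-\Lambda T}$.

(c) For any admissible pair with $\lambda>0$, Lemmas 4 and 5 and (6) give $\mathcal R(T)\ge e^{-\lambda T}$. Lemma 2(ii) supplies $\lambda=h\Lambda$. If $h\ge2$ and $3\Lambda\le\omega$, Lemma 2(iii) supplies $\lambda=3\Lambda$.

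If $3\Lambda>\omega$, take $\lambda=\omega$, $W^*=w\otimes x$ and the classical Hessian $H_n=I\otimes\mathcal H\big(\frac12(S+S^{-1})\big)$. Then (9) and (10) hold with $\bar H_n=0$, so this instance is confining too. It gives $\mathcal R(T)\ge e^{-\omega T}\ge e^{-3\Lambda T}$. ∎

## Appendix B: Remaining Proofs

***Proof of Theorem 3.*** We use two published results on $\mu$-strongly convex, $L$-smooth functions. Put $\delta=(1+A_h/\kappa)^{-1/2}$.

- **Upper bound** [4, Theorem 3]. With $h$ gradients, the Information-Theoretic Exact Method multiplies the distance to the minimizer by at most $\delta$. Its query points and output equal the starting point plus fixed linear combinations of earlier gradients.
- **Hard function** [5, Corollary 1, Theorem 4 and Corollary 4, with their proofs; the constant is identified in 4, Section 2.3]. There are such a function $f$ on $\mathbb R^{h+1}$ and subspaces $\{0\}=\mathcal Z_0\subseteq\dots\subseteq\mathcal Z_h$ with $\nabla f(\mathcal Z_{s-1})\subseteq\mathcal Z_s$ for $1\le s\le h$. Its minimizer $z^*\ne0$ satisfies $\operatorname{dist}(z^*,\mathcal Z_h)\ge\delta\|z^*\|$.

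The function (4) is $\mu$-strongly convex and $L$-smooth on $\mathcal S$, with minimizer $\iota W^*$. Its gradient is $(M_nG+(I-M_n)g_n)_n$. In each period, run the method of [4] on it from $\iota V$, and broadcast $B$ applied to the result. This is an averaging protocol, and it contracts the error by $\delta\|B\|\le\rho_h$.

Now let $\rho_h\ge1$. Take $c=z^*/\|z^*\|$, and let $k$ be the unit vector along the component of $c$ orthogonal to $\mathcal Z_h$. Then $\langle k,c\rangle\ge\delta\ge\sqrt{1-D}$, so Lemma 3 applies with $r=h+1$. Replacing $f$ by $\gamma^2f(\cdot/\gamma)$ for a suitable $\gamma>0$, we may assume $z^*=\nu c$. The losses
$$F_n(W)=f(\Phi_n^\top W)+\tfrac\mu2\|W-\Phi_n\Phi_n^\top W-w_n'\|^2$$
have common minimizer $w$.

If the server sends only zero vectors, then by induction the $s$th gradient of a period lies in $\Phi_n\mathcal Z_s+\mathbb Rw_n'\subseteq\ker M_n$. The losses are thus confining with $J=1$ and $\mathcal N_t=\{0\}$. Lemma 5 gives $\mathcal R(T)=1$.

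Finally, write $\sinh a_j=\sqrt{A_j/\kappa}$. Since $\tanh(\omega/2)=\kappa^{-1/2}$, the recurrence gives
$$\sinh a_{j+1}\ge\frac{\sinh a_j+\kappa^{-1/2}\cosh a_j}{\sqrt{1-1/\kappa}}=\sinh(a_j+\omega/2).$$
Hence $\rho_h=\cosh\beta/\cosh a_h\le\cosh\beta/\cosh(h\omega/2)$, which is below 1 when $h>2\beta/\omega$. ∎

***Proof of Theorem 4.*** A fixed-mask run of a scheduled scheme commutes with translations. Translate the losses and $W^0$ so that no coordinate of any local model vanishes during the $T$ rounds. The indices along this run are then bounded.

Choose numbers $b_{nj}$ that are nonzero exactly when client $n$ keeps channel $j$, with $\sum_nb_{nj}=0$ and $\sum_jb_{nj}^2\le\zeta^2$. This is possible because each channel has at least two keepers. Give channel $j$ a new coordinate $y_j$, initialized at $\varepsilon>0$, and add to $F_n$ the term
$$\sum_j\Big(\tfrac\mu2(y_j-\varepsilon)^2-b_{nj}y_j\Big).$$
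The global minimizer has $y_j=\varepsilon$, which proves claim 1.

Under the given masks, a local step moves $y_j$ to $\varepsilon+\eta_tb_{nj}$, and averaging returns it to $\varepsilon$. The old coordinates are unaffected. The new entry of the index is
$$\eta_tb_{nj}(\varepsilon+\eta_tb_{nj})/\varepsilon .$$
It is zero on dropped channels and tends to infinity on kept channels as $\varepsilon\to0$. For small $\varepsilon$, induction on the rounds shows that the index selects the given masks. Claims 2 and 3 follow. ∎

***Proof of Proposition 1.*** In the notation of Theorem 1, the matrix $(I-\eta\mathcal H(\hat E))^h$ is symmetric with spectrum in $[b,a]$. It therefore equals $\frac{a+b}2I+\frac{a-b}2R'$ with $\|R'\|\le1$. A period applies $\frac{a+b}2I+\frac{a-b}2BR'\iota$ to the error, which gives the upper bound.

For the lower bound, take $r=m$ and unit vectors with $\langle k,c\rangle=\sqrt{1-D}$. Let $E$ be the reflection that exchanges $c$ and $k$. Set $H_n=\mathcal H(\Phi_nE\Phi_n^\top)$ and $W^0-W^*=w$.

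By (7), the keepers of each channel agree after every local step, so the sparse downloads change nothing. Since $E^2=I$, we have $(I-\eta\mathcal H(E))^h=\frac{a+b}2I+\frac{a-b}2E$. By (7) again, each period multiplies the error by
$$\frac{a+b}2+\frac{a-b}{2}\cdot\frac{\langle k,Ec\rangle}{\langle k,c\rangle}=\frac{a+b}2+\frac{a-b}{2\sqrt{1-D}}.\qquad∎$$
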